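# The Limits of Properly Learning Read-$k$ Polynomials Modulo Composites

Claude

*Autonomous unpublished manuscript*

**Abstract.** A polynomial over a finite ring, together with an accepting set, computes a Boolean function. We show that for every fixed ring with at least three elements, finding the least degree of such a polynomial is NP-hard even when the whole truth table is given. The reduction is deterministic for rings of prime power order and randomized otherwise.

We use this to locate the limit of a learning algorithm of Chattopadhyay, Gavaldà, Hansen and Thérien. The target is computed by a read-$k$ polynomial of degree $d$, and the learner must return a polynomial of degree at most $d$ over the same ring. We show that with membership queries, quasipolynomial time suffices for all $k,d\le(\log n)^{O(1)}$. Under the randomized Exponential Time Hypothesis, it does not suffice for any range of parameters that reaches both $k=(\log n)^{\omega(1)}$ and $d=\omega(\log\log n)$.

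## 1 Introduction

Over $\mathbb Z_2$, the polynomial that represents a Boolean function can be read off from its truth table. Over a larger ring $\mathcal R$ it is customary to ask only that the value of the polynomial lie in an accepting set exactly when the function is 1. This freedom is powerful. Barrington, Beigel and Rudich [2] used it to compute OR in degree $O(\sqrt n)$ modulo 6. It also means that the truth table no longer determines the polynomial, and it becomes unclear how to find a representation of least degree.

Chattopadhyay, Gavaldà, Hansen and Thérien [5] studied this question as a learning problem. Their target is computed by a polynomial of degree $d$ in which each variable occurs in at most $k$ monomials. From membership queries, their algorithm finds an equivalent polynomial of degree at most $d$ over the same ring. We call such a learner *proper*. It runs in polynomial time for constant $k$ and $d$, and in quasipolynomial time for $k=o(\log\log n)$ and $d=o(\log\log\log n)$. Its time bound is triply exponential in $d$, whereas interpolation from ring values takes time $n^{O(d)}$. We ask how much of this difference is inherent.

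**Our Results** Fix a ring $\mathcal R$ with at least three elements, for instance $\mathbb Z_m$ with $m\ge3$.

First, given a truth table and a number $d$, it is NP-hard to decide whether some polynomial of degree at most $d$, with some accepting set, computes the function (Theorem 13). The reduction is randomized in general, and deterministic when $|\mathcal R|$ is a prime power. If the accepting set is required to be $\mathcal R\setminus\{0\}$, the reduction is deterministic for every such ring. In particular, the decision problem for the $\mathrm{MOD}_m$-degree of [2] is NP-complete for all $m\ge3$ (Corollary 6).

Second, assume the randomized Exponential Time Hypothesis. Then for some $\varepsilon>0$, no proper learner runs in time $n^{O(\min(k,2^d)^\varepsilon)}$ (Theorem 14). In particular, a time bound of the form $g(d)\,n^{O(d)}$ needs a doubly exponential $g$.

Third, we adapt the algorithm of [5] to run in time $n^{O(k^3d^3)}$ (Theorem 16). Under the same hypothesis, the two bounds meet at the quasipolynomial scale. For degrees up to $\log n$, the reachable range of $k$ is polylogarithmic. For read-$2^d$ polynomials, the reachable range of $d$ is $O(\log\log n)$.

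The lower bounds depend on the restriction on the hypothesis. Over $\mathbb Z_p$, a hypothesis of degree $(p-1)d$ can be found in time $n^{O(d)}$ by Fermat's little theorem and interpolation.

**Overview of Our Techniques** We reduce from graph coloring with $|\mathcal R|$ colors. A graph with $N$ edges must be encoded by a function of only $O(\log N)$ variables, and there are two difficulties.

The first is that a truth table has no unspecified entries. We build a set $S$ from small cubes that touch at prescribed points. A minimum distance argument shows that every low degree polynomial vanishing outside $S$ has just one free parameter per cube. The points of contact then express the coloring constraints.

The second is that the hypothesis chooses its own accepting set, and a different choice could defeat the encoding. We attach a polynomial, called an *anchor*, that forces the accepting set to be a singleton. For rings of prime power order we give an explicit anchor. For general rings we show that a random polynomial is one, by a compression argument: a second representation with a larger accepting set would save almost one bit per coefficient in describing the polynomial.

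**Relations to Existing Work** Real degree, approximate degree, decision tree depth and block sensitivity can all be computed from a truth table in polynomial time; see Aaronson [1]. Möbius inversion does the same for the exact degree modulo $m$ studied in [17]. NP-hardness from truth tables is known for several measures of *size*, including DNF size [13] and the size of OR-AND-MOD circuits [9]. We know of no earlier hardness result for degree over a fixed ring with the truth table as input.

Deriving hardness of proper learning from coloring goes back to Pitt and Valiant [16]. Hardness in the presence of membership queries was shown for DNF formulas by Feldman [8], and for decision trees by Koch, Strassle and Tan [12]. The view of colorings as codewords without zero coordinates is classical [6]. Our task is to realize it in the code of low degree polynomials. A recent preprint [18] proves NP-completeness of a related problem for univariate polynomials over growing fields.

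Our random anchor is in the spirit of the bounds on the number of biased polynomials by Ben-Eliezer, Hod and Lovett [3], although we do not use those bounds. Our algorithm keeps the magic sets and the consistency test of [5].

## 2 Preliminaries

### 2.1 Polynomials and Learners

Throughout, $\mathcal R$ is a fixed finite commutative ring with unit, and $q=|\mathcal R|$. Implied constants may depend on $\mathcal R$. Variables are Boolean and polynomials are multilinear, so we identify polynomials with functions $\{0,1\}^n\to\mathcal R$. The *support* of such a function is the set of points where it is nonzero. We write $\chi_I$ for the characteristic vector of $I\subseteq[n]$, $|x|$ for Hamming weight, and $[\,\cdot\,]$ for the indicator of a condition.

A pair $(P,A)$ with $A\subseteq\mathcal R$ *computes* the function $[P(x)\in A]$. The least degree of a pair computing $f$ is $\Delta(f,\mathcal R)$. A polynomial is *read-$k$* if no variable occurs in more than $k$ of its monomials.

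A *proper learner* receives $n\ge2$ and $k,d\ge1$. It has membership query access to a function $f$ on $n$ variables that is computed by a read-$k$ polynomial of degree at most $d$. With probability at least $2/3$ it must output a pair $(Q,B)$ over $\mathcal R$ that computes $f$ and has $\deg Q\le d$. We do not require $Q$ to be read-$k$.

The *randomized Exponential Time Hypothesis* (rETH) says that for some $\gamma>0$, no bounded-error algorithm decides 3-SAT on $n$ variables in time $2^{\gamma n}$ [7]. By sparsification [10] and the standard reductions, it implies that for fixed $q\ge3$, no bounded-error algorithm decides $q$-colorability of graphs with $N$ edges in time $2^{o(N)}$.

### 2.2 Structural Properties of Null Functions

Call $\mu:\{0,1\}^n\to\mathcal R$ *$t$-null* if it sums to zero on every subcube obtained by fixing fewer than $t$ coordinates.

A *$t$-cube* is given by an origin $o\in\{0,1\}^n$ and disjoint nonempty blocks $D_1,\dots,D_t\subseteq[n]$. It consists of the points
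$$o\oplus w_1\chi_{D_1}\oplus\dots\oplus w_t\chi_{D_t},\qquad w\in\{0,1\}^t.$$
Its *sign function* equals $(-1)^{|w|}$ at these points and $0$ elsewhere. The following facts are standard.

**Lemma 1.** *Let $1\le t\le n$.*

1. *A polynomial $Q$ has degree at most $n-t$ if and only if $(-1)^{|x|}Q(x)$ is $t$-null.*
2. *A nonzero $t$-null function has support of size at least $2^t$.*
3. *If $\mu$ is $t$-null and $F$ is a set of $t$ coordinates, there is $c\in\mathcal R$ such that $\sum_{x:\,x|_F=w}\mu(x)=(-1)^{|w|}c$ for all $w\in\{0,1\}^F$.*
4. *The sign function of a $t$-cube is $t$-null.*

*Proof.* (1) By Möbius inversion, the coefficient of $\prod_{i\in J}x_i$ is, up to sign, the sum of $(-1)^{|x|}Q(x)$ over the points that vanish outside $J$. Hence the degree is at most $n-t$ exactly when these sums vanish on all subcubes obtained by fixing fewer than $t$ coordinates to $0$. Inclusion-exclusion extends this to arbitrary fixed values.

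(2) Take a monomial of maximum degree in the corresponding polynomial. It omits at least $t$ variables. Its coefficient survives every assignment to the omitted variables, so each such assignment extends to a point of the support.

(3) For two neighboring strings $w$, the two sums together range over a subcube with $t-1$ fixed coordinates. They are therefore negatives of each other.

(4) Fewer than $t$ fixed coordinates miss some block. Flipping that block preserves the subcube and reverses the sign. □

## 3 Polynomials with a Prescribed Support

In this section and the next, $q\ge3$, and $\Gamma$ is a graph with $N\ge2$ edges and no isolated vertices.

### 3.1 From Colorings to Triples

A *triple system* is a family $\mathcal T$ of distinct three-element sets. The elements of these sets are called *nodes*, and some nodes are declared *tight*. A labeling $\lambda:\mathcal T\to\mathcal R$ is *good* if all labels are nonzero and, for every node $v$,
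$$\sum_{T\ni v}\lambda(T)=0\iff v\text{ is tight}.$$

**Lemma 2.** *From $\Gamma$ one can compute in polynomial time a system of $8N$ triples that has a good labeling if and only if $\Gamma$ is $q$-colorable. Each triple meets at most five others, and some node is tight.*

*Proof.* Orient $\Gamma$ arbitrarily and make every edge a node. For each vertex $u$, with incident edges $e_1,\dots,e_r$, create two *chains*. A chain consists of the triples
$$T_i=\{v_{i-1},v_i,o_i\},\qquad 1\le i\le2r,$$
where $v_0,\dots,v_{2r}$ are new nodes. If $u$ is the head of $e_j$, then $o_{2j-1}=e_j$ and $o_{2j}$ is a new node. If $u$ is the tail, then $o_{2j}=e_j$ and $o_{2j-1}$ is new. The tight nodes are $v_1,\dots,v_{2r-1}$ in each chain. A triple meets at most two others in its chain, and at most three others through an edge node.

The conditions at tight nodes say that the labels along a chain are $a,-a,a,-a,\dots$. Let $a_u$ and $a'_u$ be the first labels of the two chains of $u$, and put $c(u)=a_u+a'_u$. The sum at an edge node is $c(\text{head})-c(\text{tail})$. Every remaining node lies in a single triple and imposes no further condition.

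Thus a good labeling gives a proper coloring $c$ by elements of $\mathcal R$. Conversely, since $q\ge3$, every element of $\mathcal R$ is a sum of two nonzero elements. So every proper coloring arises in this way. □

### 3.2 Placing the Triples in the Boolean Cube

Give each node $v$ an address $\xi_v\in\{0,1\}^\rho$ such that, for any six nodes, all 64 patterns occur among the coordinates of their addresses. As is well known [11], $\rho=O(\log N)$ suffices. Such addresses can be found in polynomial time. There are $N^{O(1)}$ requirements, and the method of conditional expectations finds a new coordinate that meets at least a $1/64$ fraction of those still unmet.

For a triple $T=\{u,v,w\}$, let $m_T$ be the coordinatewise majority of $\xi_u,\xi_v,\xi_w$. Let $D_{T,u}$ be the set of coordinates where $\xi_u$ differs from $m_T$, and define $D_{T,v}$ and $D_{T,w}$ likewise. These sets are disjoint and nonempty. Let $K_T$ be the 3-cube with origin $m_T$ and these blocks.

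Next we give each triple many further directions. Put $h=\lceil\log_2|\mathcal T|\rceil$. Greedily choose strings $\gamma_T\in\{0,1\}^{10h}$ at pairwise distance greater than $2h$. This is possible, in polynomial time, because a ball of radius $2h$ has fewer than $2^{8h}$ points. Also choose classes $\kappa(T)\in[6]$ greedily, so that intersecting triples have different classes. Define
$$F_T=\{(\kappa(T),i,\gamma_T(i)):i\in[10h]\}\subseteq[6]\times[10h]\times\{0,1\}.$$
For $T\ne T'$ we have $|F_T\cap F_{T'}|\le8h-1$, and this intersection is empty if $T$ meets $T'$.

Let $n_0=\rho+120h$ and $t=10h+3$. Define
$$C_T=K_T\times\{\chi_E:E\subseteq F_T\}\subseteq\{0,1\}^{n_0}.$$
This is a $t$-cube with origin $(m_T,0)$. Let $\sigma_T$ be its sign function, and put $\bar v=(\xi_v,0)$ for each node $v$.

**Lemma 3.** *The points $\bar v$ are distinct, and $\sigma_T(\bar v)=-1$ for $v\in T$. For $T\ne T'$ we have $C_T\cap C_{T'}=\{\bar v:v\in T\cap T'\}$.*

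*Proof.* Addresses are distinct, and $\xi_v$ is obtained from $m_T$ by flipping one block. This proves the first sentence.

Let $T=\{u,v,w\}$. Besides the three addresses, $K_T$ contains $m_T$, the point $\xi_u\oplus\xi_v\oplus\xi_w$, and the three points of the form $m_T\oplus\xi_u\oplus\xi_v$. Each of these five points is obtained by applying, coordinatewise, a Boolean function that depends on all three addresses.

All patterns on $T\cup T'$ occur in the addresses. So a point of $K_T$ equals a point of $K_{T'}$ only if the two Boolean functions are the same function of the variables indexed by $T\cup T'$. Since $T\ne T'$, this gives $K_T\cap K_{T'}=\{\xi_v:v\in T\cap T'\}$. When this set is nonempty, $F_T$ and $F_{T'}$ are disjoint, and the claim follows. □

The next lemma shows that the union of the cubes carries no unintended null functions.

**Lemma 4.** *Every $t$-null function $\mu$ that vanishes outside $\bigcup_TC_T$ has the form $\sum_T\lambda(T)\sigma_T$ with $\lambda(T)\in\mathcal R$.*

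*Proof.* Let $\pi_T$ be the projection onto $t$ coordinates, namely those of $F_T$ and one from each of the three blocks of $K_T$. It maps $C_T$ bijectively onto $\{0,1\}^t$. On $C_T$ we have $\sigma_T(x)=\pm(-1)^{|\pi_T(x)|}$, with a sign that does not depend on $x$.

Call $x\in C_T$ *exposed for $T$* if $\pi_T(x)\notin\pi_T(C_{T'})$ for all $T'\ne T$. For such an $x$, the function $\mu$ vanishes at every other point with the same projection. By Lemma 1(3), there is $\lambda(T)\in\mathcal R$ such that $\mu(x)=\lambda(T)\sigma_T(x)$ at all points exposed for $T$.

An exposed point lies in only one cube. Hence the $t$-null function $\mu'=\mu-\sum_T\lambda(T)\sigma_T$ vanishes at all exposed points, as well as outside the cubes. For $T'\ne T$,
$$|\pi_T(C_{T'})|\le8\cdot2^{|F_T\cap F_{T'}|}\le2^{t-2h-1}.$$
There are at most $2^{2h}$ pairs $(T,T')$, so the support of $\mu'$ has size at most $2^{t-1}$. By Lemma 1(2), $\mu'=0$. □

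**Theorem 5.** *Let $q\ge3$. From $\Gamma$ one can compute in polynomial time numbers $n_0,d_0=\Theta(\log N)$ and a set $\emptyset\ne S\subsetneq\{0,1\}^{n_0}$ with the following property. The set $S$ is the support of a polynomial over $\mathcal R$ of degree at most $d_0$ if and only if $\Gamma$ is $q$-colorable.*

*Proof.* Put $d_0=n_0-t$ and
$$S=\Big(\bigcup_TC_T\Big)\setminus\{\bar v:v\text{ is tight}\}.$$
By Lemmas 1 and 4, the required polynomial exists exactly when $S$ is the support of some function $\sum_T\lambda(T)\sigma_T$. By Lemma 3, this function equals $-\sum_{T\ni v}\lambda(T)$ at $\bar v$. It equals $\pm\lambda(T)$ at each of the other $2^t-3$ points of $C_T$. So its support is $S$ exactly when $\lambda$ is good. Now apply Lemma 2. □

The truth table of the indicator of $S$ has length $N^{O(1)}$, and a polynomial can be checked against a truth table in polynomial time. This gives our first hardness result.

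**Corollary 6.** *Let $q\ge3$. Given the truth table of $f$ and a number $d$, it is NP-complete to decide whether a pair $(P,\mathcal R\setminus\{0\})$ with $\deg P\le d$ computes $f$.*

## 4 Extension to Arbitrary Accepting Sets

### 4.1 Anchors

Let $d=2s$. Consider a polynomial $W(z,y)$ of degree at most $d$, where $z=(z_1,\dots,z_s)$ and $y$ is a further tuple of variables. We call $W$ a *$d$-anchor* if it satisfies two conditions.

- **(A1)** $W(0,y)=W(z,0)=0$ for all $y$ and $z$.
- **(A2)** Every pair $(Q,B)$ with $\deg Q\le d$ that computes $[W=0]$ has $|B|=1$.

Take $S$ and $d_0$ from Theorem 5, and let $s=d_0$. Given $W$, define
$$f(x,z,y)=\begin{cases}0&\text{if }z=0\text{ and }x\in S,\\ [W(z,y)=0]&\text{otherwise.}\end{cases}\tag{1}$$

**Lemma 7.** *Let $W$ have degree at most $d=2d_0$ and satisfy (A1). If $\Gamma$ is $q$-colorable, then $\Delta(f,\mathcal R)\le d$. If $W$ also satisfies (A2), the converse holds.*

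*Proof.* If $\Gamma$ is $q$-colorable, let $P_0$ have support $S$ and degree at most $d_0$. Then
$$P_0(x)\prod_{i=1}^s(1-z_i)+W(z,y)$$
has degree at most $d$ and computes $f$ with accepting set $\{0\}$.

Conversely, let $(Q,B)$ compute $f$, with $\deg Q\le d$. Fixing $x$ outside $S$ gives a pair that computes $[W=0]$. By (A2), $B$ is a singleton, and after subtracting a constant from $Q$ we may take $B=\{0\}$.

Now set $y=0$. By (A1), $Q(x,z,0)=0$ whenever $z\ne0$, and $Q_0(x)=Q(x,0,0)$ has support $S$. Therefore
$$Q(x,z,0)=Q_0(x)\prod_{i=1}^s(1-z_i).$$
The right side has degree $\deg Q_0+s$. So $\deg Q_0\le d_0$, and $\Gamma$ is $q$-colorable by Theorem 5. □

It remains to construct anchors on $O(d)$ variables.

### 4.2 Rings of Prime Power Order

Suppose the additive group of $\mathcal R$ is $\bigoplus_i\mathbb Z_{p^{a_i}}$ for a prime $p$, and put $\delta=\sum_i(p^{a_i}-1)$. We use a known extension of Olson's theorem [14] to polynomials; see Brink [4]. We include the short proof.

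**Lemma 8.** *A polynomial over $\mathcal R$ of degree at most $d$ in $n>\delta d$ variables cannot have exactly one zero in $\{0,1\}^n$.*

*Proof.* Lift its coordinates to integer polynomials $P_i$ of degree at most $d$ that are positive on the cube. By Lucas' theorem,
$$Z(x)=\prod_i\binom{P_i(x)-1}{p^{a_i}-1}$$
is $1$ modulo $p$ at the zeros, and $0$ modulo $p$ elsewhere. Over the rationals $Z$ has degree less than $n$, so $\sum_x(-1)^{|x|}Z(x)=0$. With exactly one zero, this sum would be $\pm1$ modulo $p$. □

**Proposition 9.** *If $q$ is a prime power, then for every even $d>\delta$ there is an explicit $d$-anchor on $O(d)$ variables.*

*Proof.* Let $g_1,\dots,g_\delta$ be a list that contains a generator of the $i$th summand $p^{a_i}-1$ times, for each $i$. No nonempty sublist sums to zero. Let $y$ consist of $\delta$ blocks $y^{(j)}$ of $d-1$ variables each, and put
$$W(z,y)=z_1\sum_{j=1}^\delta g_j\,\mathrm{OR}(y^{(j)}).$$
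This has degree at most $d$ and satisfies (A1). When $z_1=1$, it vanishes only at $y=0$.

Let $(Q,B)$ compute $[W=0]$, with $\deg Q\le d$. Fix $z=(1,0,\dots,0)$ and call the resulting polynomial $Q'(y)$. Then $b=Q'(0)$ lies in $B$, and $Q'(y)\notin B$ for $y\ne0$. Suppose $B$ contains a second element $b'$. Then $Q'$ never takes the value $b'$. So, with $d$ new variables $y'$, the polynomial
$$Q'(y)-b+(b-b')\,\mathrm{OR}(y')$$
vanishes only at the origin. It has degree at most $d$ and $\delta(d-1)+d>\delta d$ variables, contradicting Lemma 8. □

### 4.3 Arbitrary Rings

Lemma 8 has no analogue modulo 6, because of the polynomials for OR in [2]. We turn to counting instead.

Put $\eta=1/(2q^2)$. Characters are those of the additive group of $\mathcal R$, so their values are $q$th roots of unity. Call $V:\{0,1\}^\ell\to\mathcal R$ *balanced* if $|\mathbb E_u\,\alpha(V(u))|<\eta$ for every nontrivial character $\alpha$. Below, $\mathrm{poly}(\ell)$ denotes a bound $c(\ell+1)^c$ in which $c$ depends only on $q$.

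The first lemma is a version of the Johnson bound.

**Lemma 10.** *Let $F:\{0,1\}^\ell\to\mathbb C$ satisfy $|F|\le1$. There are at most $\mathrm{poly}(\ell)$ vectors $\omega$ of $q$th roots of unity with $|\mathbb E_uF(u)\prod_i\omega_i^{u_i}|\ge\eta$.*

*Proof.* Write $\omega^u=\prod_i\omega_i^{u_i}$. If $\omega$ and $\omega'$ differ in at least $D$ positions, then
$$\big|\mathbb E_u\,\omega^u\,\overline{\omega'^u}\big|=\prod_i\frac{|1+\omega_i\overline{\omega'_i}|}2\le\cos(\pi/q)^D.$$
Choose the constant $D$ so that this is at most $\eta^2/2$.

Among the vectors in question, take a maximal family at pairwise Hamming distance at least $D$, and let $r$ be its size. Multiply each function $\omega^u$ in the family by a unit scalar that makes its correlation with $F$ positive, and add the results. By Cauchy-Schwarz, $(r\eta)^2\le r+r^2\eta^2/2$. Hence $r\le2/\eta^2$. Every vector in question is within distance $D$ of the family, and a ball of radius $D$ has at most $(q\ell+1)^D$ elements. □

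The next lemma is the source of the compression. There are $q^\ell$ linear forms in $\ell$ variables. A large accepting set confines a *pair* of linear forms to about $(q/2)^\ell$ possibilities.

**Lemma 11.** *Fix $B\subseteq\mathcal R$ with $|B|\ge2$, and arbitrary functions $V_0,V'_0:\{0,1\}^\ell\to\mathcal R$. For $a,b\in\mathcal R^\ell$, put*
$$V(u)=V_0(u)+\sum_ia_iu_i,\qquad V'(u)=V'_0(u)+\sum_ib_iu_i.$$
*The number of pairs $(a,b)$ such that $V$ is balanced and $[V=0]=[V'\in B]$ everywhere is at most $\mathrm{poly}(\ell)\,(q/2)^\ell$.*

*Proof.* Consider such a pair, and let $g=[V=0]$. Since $g=\frac1q\sum_\alpha\alpha(V)$ and $V$ is balanced,
$$|\mathbb E\,g-1/q|<\eta.\tag{2}$$
Expand the indicator of $B$ in characters as $\sum_\beta\hat B(\beta)\beta$. Here $|\hat B(\beta)|\le1$, and the trivial character has coefficient $\hat B(1)=|B|/q$. For every character $\alpha$ we have $g=g\cdot\alpha(V)$, and so
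$$\mathbb E\,g=\sum_\beta\hat B(\beta)\;\mathbb E\,\alpha(V)\beta(V').\tag{3}$$

Call $(\alpha,\beta)$ *heavy* if $|\mathbb E\,\alpha(V)\beta(V')|\ge\eta$. Every $\alpha$ belongs to a heavy pair. Otherwise (3) gives $\mathbb E\,g\le q\eta=1/(2q)$, contradicting (2). Also, some pair $(1,\beta)$ with $\beta\ne1$ is heavy. Otherwise (3) with $\alpha=1$ gives $\mathbb E\,g\ge2/q-q\eta=3/(2q)$, again contradicting (2).

Let $\Theta$ be the group of characters of $\mathcal R\times\mathcal R$ generated by the heavy pairs. Its projection to the first factor is onto and has a nontrivial kernel. Hence $|\Theta|\ge2q$, and the annihilator of $\Theta$ has $q^2/|\Theta|\le q/2$ elements.

To specify $(a,b)$, first specify the set of heavy pairs, in at most $2^{q^2}$ ways. For each heavy pair, specify the vector $(\alpha(a_i)\beta(b_i))_{i\le\ell}$. By Lemma 10 with $F=\alpha(V_0)\beta(V'_0)$, it has $\mathrm{poly}(\ell)$ possible values. These data determine every $(a_i,b_i)$ modulo the annihilator of $\Theta$, which leaves at most $(q/2)^\ell$ choices. □

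To apply the lemma, we split the monomials of degree $d$ into groups, each of which acts as a linear form on a suitable subcube.

**Proposition 12.** *There is a constant $\nu=\nu(q)$ such that the following holds for all sufficiently large even $d$. Take $n=\nu d$ variables, of which $d/2$ form $z$ and the rest form $y$. Call a set of variables mixed if it meets both $z$ and $y$. Let $W$ have an independent uniform coefficient on each mixed monomial of degree $d$, and no other terms. Then $W$ always satisfies (A1), and it satisfies (A2) with probability at least $4/5$.*

*Proof.* Condition (A1) is clear. The constants $c_1,\dots,c_5\ge1$ below depend only on $q$. We choose the integer $\nu\ge3$ after them, and then take $d$ large in terms of $\nu$.

Put $M=\binom nd$ and $L=\binom n{d-1}$. Then $M\ge(\nu-1)L$, and there are at most $2L$ monomials of degree less than $d$. A set of size $d-1$ that is not mixed lies inside $y$. The number of such sets is at most
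$$\big(1-\tfrac1{2\nu}\big)^{d-1}L\le L/n.$$
Consequently at most $L$ sets of size $d$ are not mixed, and $W$ is uniform on a set of at least $q^{M-L}$ polynomials.

*Fibers.* Number the variables $1,\dots,n$. For a set $I$ of size $d-1$, the *fiber* $\Phi_I$ is the subcube of points that agree with $\chi_I$ on coordinates $1,\dots,\max I$. Its dimension is $\ell_I=n-\max I$. The *children* of $I$ are the $\ell_I$ monomials $I\cup\{i\}$ with $i>\max I$. Every monomial of degree $d$ is the child of exactly one set, so $\sum_I\ell_I=M$.

On $\Phi_I$, the children of $I$ restrict to the $\ell_I$ free variables. Consider any other monomial $J$ of degree $d$ that does not vanish identically on $\Phi_I$. Then $J\cap\{1,\dots,\max I\}$ is a proper subset of $I$. So $J$ is the child of a set $I'$ such that $\chi_{I'}$ precedes $\chi_I$ lexicographically.

Order the fibers in this way. The restriction to $\Phi_I$ of a polynomial of degree at most $d$ is then the sum of two parts:

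- a function determined by the coefficients of degree less than $d$ and by the coefficients of children of earlier sets;
- the linear form whose coefficients are those of the children of $I$.

*Unbalanced fibers have small total dimension.* Let $I$ be mixed, and condition on all coefficients of $W$ except those of the children of $I$. The latter form a uniform vector $a\in\mathcal R^{\ell_I}$. For a nontrivial character $\alpha$, the vector $(\alpha(a_i))_i$ is uniform on a set of size at least $2^{\ell_I}$. By Lemma 10 and a union bound over $\alpha$, the restriction of $W$ to $\Phi_I$ is unbalanced with probability at most $\mathrm{poly}(\ell_I)2^{-\ell_I}$.

The product of this bound with $\ell_I$ is at most a constant $c_1$. The fibers of sets that are not mixed have total dimension at most $L$. So the expected total dimension of the unbalanced fibers is at most $(c_1+1)L$. Call $W$ *typical* if this total is at most $c_2L$, where $c_2=8(c_1+1)$. By Markov's inequality, $W$ is typical with probability at least $7/8$.

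*Few typical polynomials violate (A2).* Let $W$ be typical, and let $(Q,B)$ violate (A2). Since $W(0)=0$, the set $B$ is nonempty, so $|B|\ge2$. We describe the triple $(W,Q,B)$ in two stages.

First give $B$, the set of fibers on which $W$ is unbalanced, and the coefficients of $Q$ of degree less than $d$. There are at most $2^q\,2^L\,q^{2L}$ choices.

Then go through the fibers in order. For each $I$, give the coefficients of the children of $I$ in both $W$ and $Q$. The unbalanced fibers contribute at most $q^{2c_2L}$ choices altogether. On a balanced fiber, the data already given determine both restrictions up to their linear forms. By Lemma 11, the number of choices is at most
$$\mathrm{poly}(\ell_I)\,(q/2)^{\ell_I}\le c_3\,(2^{-3/4}q)^{\ell_I}.$$

Since $2^{-3/4}q\ge1$, the number of typical polynomials that violate (A2) is at most $2^{c_4L}(2^{-3/4}q)^M$. Dividing by $q^{M-L}$, their probability is at most $2^{c_5L-3M/4}$. Choose $\nu$ with $\frac34(\nu-1)\ge c_5+1$. Then (A2) fails with probability at most $1/8+2^{-L}\le1/5$. □

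### 4.4 The Reduction

**Theorem 13.** *Let $q\ge3$. There are a constant $c$ and a randomized polynomial time algorithm that maps a graph $\Gamma$ with $N$ edges to the truth table of a function $f$ on at most $c\log_2N$ variables and a number $d\le c\log_2N$, such that:*

1. *if $\Gamma$ is $q$-colorable, then always $\Delta(f,\mathcal R)\le d$;*
2. *otherwise, $\Delta(f,\mathcal R)>d$ with probability at least $3/4$.*

*If $q$ is a prime power, the algorithm is deterministic. Thus deciding $\Delta(f,\mathcal R)\le d$ from a truth table is NP-complete under randomized many-one reductions, and under deterministic ones when $q$ is a prime power.*

*Proof.* By adding disjoint edges we may assume that $N$ is larger than any given constant. Apply Theorem 5 and put $d=2d_0$. Take $W$ from Proposition 9 if $q$ is a prime power, and from Proposition 12 otherwise. The difference between $4/5$ and $3/4$ absorbs the error of sampling ring elements with fair coins.

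The function (1) has $O(\log N)$ variables, so its truth table can be written in polynomial time. Lemma 7 gives both claims. The problem is in NP because a pair $(P,A)$ is a certificate. □

The assumption $q\ge3$ is needed unless the problem is trivialized by a collapse of NP: for $q=2$, Möbius inversion computes $\Delta(f,\mathcal R)$ in polynomial time.

## 5 Learning with Membership Queries

### 5.1 The Lower Bound

**Theorem 14.** *Let $q\ge3$ and assume rETH.*

1. *There is $\varepsilon>0$ such that no proper learner runs in time $n^{O(\min(k,2^d)^\varepsilon)}$, even if it is given the truth table of the target.*
2. *Let $k(n)=(\log n)^{\omega(1)}$ and $d(n)=\omega(\log\log n)$. No proper learner runs in time $2^{(\log n)^{O(1)}}$ for all parameters $k\le k(n)$ and $d\le d(n)$.*

*Proof.* Given $\Gamma$, compute $f$ and $d$ by Theorem 13, and put $k=\lceil N^c\rceil$. Every multilinear polynomial in the variables of $f$ is read-$k$.

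Run the learner for its stated time, answering its queries from the truth table. Accept if it returns a pair of degree at most $d$ that computes $f$. If $\Gamma$ is $q$-colorable, then $f$ is a legal target, and we accept with probability at least $2/3$. Otherwise we accept with probability at most $1/4$.

For (1), take $\varepsilon=1/(2c)$. Since $n=O(\log N)$, the procedure runs in time $2^{O(\sqrt N\log\log N)}$, contradicting rETH.

For (2), suppose the learner runs in time $2^{(\log n)^a}$, with $a\ge1$. Pad $f$ with irrelevant variables so that $\log_2n=\lceil N^{1/(2a)}\rceil$. Then $k=(\log n)^{O(1)}$ and $d=O(\log\log n)$, so these parameters are in the learner's range for large $N$. Set the added variables to zero in the output before checking it. The procedure runs in time $2^{O(\sqrt N)}$, again contradicting rETH. □

### 5.2 The Learning Algorithm

We now show that the conditions in Theorem 14(2) are at the right place. We make two changes to the algorithm of [5]. We bound the magic set using the read restriction, in place of general bounds for low degree polynomials. We also recover most coefficients by Möbius inversion in a quotient group, in place of enumerating them.

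**Lemma 15.** *A read-$k$ polynomial $P$ of degree at most $d$ takes every value in its range at some point of weight less than $kdq$. If two read-$k$ pairs of degree at most $d$ compute functions that agree at all points of weight less than $2kdq^2$, then they compute the same function.*

*Proof.* Let $x$ have least weight among the points with a given value, and suppose $|x|\ge kdq$. Each variable shares monomials with at most $k(d-1)$ others. So we can greedily choose $q$ variables that equal $1$ in $x$, no two of which share a monomial.

Switching off a subset of these variables changes $P$ by the sum of the individual changes. Any list of $q$ elements of $\mathcal R$ has a nonempty sublist with sum zero, because two of its $q+1$ prefix sums coincide. This contradicts the choice of $x$.

For the second claim, combine the two polynomials into one read-$2k$ polynomial over $\mathcal R\times\mathcal R$, as in [5, Corollary 4], and apply the first claim. □

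For $Y,A\subseteq\mathcal R$, define the additive groups
$$H=\{g\in\mathcal R:Y+g=Y\},\qquad H_0=\{g\in H:(A\cap Y)+g=A\cap Y\}.$$
An element $g\in H$ is determined modulo $H_0$ by the set $(A\cap Y)-g$.

**Algorithm 1.**

*Input:* $n,k,d$ and membership query access to $f$.
*Output:* A read-$k$ pair of degree at most $d$ that computes $f$.

1. Carry out steps 2–4 for every choice of the following:
   - sets $Y,A\subseteq\mathcal R$;
   - a set $E\subseteq[n]$ of size at most $k^2d^2q^2$;
   - for each $r\in Y$, a set $J_r\subseteq E$;
   - a polynomial $P_1$ of degree at most $d$ with at most $k|E|+1$ terms.
2. For each $I\subseteq[n]\setminus E$ with $|I|\le d$, find $g_I\in H$ such that
$$(A\cap Y)-g_I=\{r\in Y:f(\chi_{J_r\cup I})=1\}.$$
If there is none, abandon this choice.
3. For each such $I$, compute $\sum_{I'\subseteq I}(-1)^{|I\setminus I'|}g_{I'}$ modulo $H_0$. Choose a representative $c_I$, taking $0$ for the zero class. Put $Q=P_1+\sum_Ic_I\prod_{i\in I}x_i$.
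4. If $Q$ is read-$k$ and $(Q,A)$ agrees with $f$ at all points of weight less than $2kdq^2$, output $(Q,A)$ and stop.

**Theorem 16.** *For every fixed $\mathcal R$, Algorithm 1 is a deterministic proper learner that runs in time $n^{O(k^3d^3)}$.*

*Proof.* Step 1 has $n^{O(k^3d^3)}$ choices, and each is handled in time $n^{O(kd)}$. By Lemma 15, any output is correct. It remains to exhibit a choice that produces an output.

Let $(P,A)$ be a read-$k$ pair of degree at most $d$ that computes $f$, and let $Y$ be the range of $P$. For $r\in Y$, choose $J_r$ of size less than $kdq$ with $P(\chi_{J_r})=r$. The union of these sets is a magic set in the sense of [5]. Let $E$ consist of this union and all variables that share a monomial with a variable in it. Then $|E|\le k^2d^2q^2$.

Let $P_1$ consist of the constant term of $P$ and all terms that contain a variable of $E$. Put $P_2=P-P_1$. If $I$ is disjoint from $E$, no monomial of $P$ meets both $I$ and $J_r$. Hence
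$$P(\chi_{J_r\cup I})=r+P_2(\chi_I)\qquad\text{for all }r\in Y.$$
It follows that $P_2(\chi_I)\in H$, which is essentially [5, Lemma 6]. It also follows that step 2 succeeds, with $g_I\equiv P_2(\chi_I)$ modulo $H_0$.

By Möbius inversion, $c_I$ agrees modulo $H_0$ with the corresponding coefficient of $P_2$. Zero coefficients remain zero, so $Q$ is read-$k$. For every $x$ we have $P(x)\in Y$ and $Q(x)-P(x)\in H_0$. Translation by $H_0$ preserves both $A\cap Y$ and $Y\setminus A$. So $(Q,A)$ computes $f$ and passes step 4. □

Combining Theorems 14 and 16 gives the threshold.

**Corollary 17.** *Let $q\ge3$. Proper learning in quasipolynomial time, for all $k\le k(n)$ and $d\le d(n)$, is possible if $k(n)$ and $d(n)$ are $(\log n)^{O(1)}$. Under rETH it is impossible if $k(n)=(\log n)^{\omega(1)}$ and $d(n)=\omega(\log\log n)$.*

## 6 Future Work

Our reduction separates degree $d$ from degree $d+1$, and says nothing about larger gaps or about hypotheses over larger rings. Over $\mathbb Z_p$, degree $(p-1)d$ is easy to reach. It would be interesting to find where between $d$ and $(p-1)d$ the hardness ends. For $\mathbb Z_6$ we do not know whether any constant factor can be achieved efficiently.

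A second question is whether Proposition 12 can be derandomized. Applied to graphs that are not $q$-colorable, a deterministic construction would give functions of $n$ variables, computable in time $2^{O(n)}$, that have degree $\Omega(n)$ over $\mathcal R$ for every accepting set. We know of no such functions when $q$ has two distinct prime factors.

Finally, constant degree polynomials correspond to programs over nilpotent groups [15]. One may ask whether minimizing the length of such programs is also hard when the truth table is given.
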